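# How Many Processors Can a Large-Scale Fixed-Budget Selection Procedure Use?

Claude

*Autonomous unpublished manuscript*

Parallel ranking and selection procedures are most useful when their processors rarely communicate. Hong, Jiang and Zhong showed that, on a fixed number of processors, such a procedure can maintain the *probability of correct selection* (PCS) with a budget linear in the number $k$ of alternatives. We ask how this rate depends on the number $m$ of processors when the data are pooled only a fixed number $R$ of times. For normal outputs and any given lower bounds on the ordered mean gaps, none exceeding the noise level, we give a formula for the minimax budget. It is exact up to constants that depend only on $R$ and on the target PCS in $(1/2,1)$. Under a fixed indifference zone the rate is $k+m+\sqrt{mk\log^{(R)}k}$, where $\log^{(R)}$ is the $R$-fold logarithm. By contrast, procedures that assign each alternative to a single processor need at least order $m\log k$. When the square root dominates, the outputs are independent with unit variance, and the indifference-zone parameter $\delta\le1$ is known, we find the exact limit of the optimal PCS in the slippage configuration. In the same setting, we locate the critical budget over all indifference-zone configurations within a factor $\sqrt2$, and within 2.1% for sufficiently small $\delta$.

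## 1. Introduction

Ranking and selection (R&S) uses simulation to find the alternative with the largest mean among $k$ candidates. For large $k$, Hong et al. (2022) proposed to judge a fixed-budget procedure by its *rate for maintaining correct selection* (RMCS), the slowest growth of the budget $N$ that keeps the PCS away from zero. They proved that static allocations need order $k\log k$ and that a knockout tournament needs only order $k$. They also parallelized the tournament so that the processors exchange no data until the final comparison.

Their parallel guarantee treats the number $m$ of processors as a constant. Yet in one of their experiments the PCS falls from 0.61 to 0.38, at the same budget, as $m$ grows from 8 to 48. Some loss must eventually occur, because processors that take one observation each and never communicate form a static allocation. The rates $k$ and $k\log k$ are therefore two ends of one curve. This paper determines that curve.

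We let the processors pool their data $R$ times, the last time being the final selection. Outputs are normal and $R$ is fixed. There are three results.

First, for every *gap profile*, meaning a list of lower bounds on the ordered gaps to the best mean (capped at the noise level), we determine the minimax budget up to constant factors (Theorems 1 and 2). The lower bound covers all adaptive procedures. The matching procedure uses the profile and allows common random numbers (CRNs).

Second, we evaluate the formula. Under a fixed indifference zone (IZ), the RMCS is
$$k+m+\sqrt{mk\log^{(R)}k}.$$
A linear budget is thus possible exactly when $m=O(k/\log^{(R)}k)$. With $m=k$ and $R=1$, the optimal rate is $k\sqrt{\log k}$, while dividing the alternatives among the processors costs $k\log k$. When the gaps shrink near the top, the cost of parallelism appears at much smaller $m$ (Proposition 3).

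Third, for independent unit-variance outputs and a known IZ parameter, we find the leading constant of the square-root term in the slippage configuration. We nearly match it over the whole IZ class (Theorem 3).

Section 2 sets up the model and proves the lower bound. Section 3 gives the matching procedure, Section 4 treats the leading constant, and Section 5 concludes. Deferred proofs are in the appendices.

## 2. Lower Bound Analysis for the RMCS of Parallel Procedures

This section describes the model, reviews what is known about it, and proves the lower bound.

### 2.1. Problem Formulation

The vectors $(X_{1,\ell},\dots,X_{k,\ell})$, $\ell=1,2,\dots$, are independent and identically distributed (i.i.d.) multivariate normal with unknown mean $\mu$. Requesting one coordinate $X_{i,\ell}$ costs one observation. Using the same replication $\ell$ for several alternatives amounts to using CRNs.

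Let $J$ be the best alternative, and call the others *rivals*. Their gaps to $\mu_J$ are $\Delta_1\le\dots\le\Delta_{k-1}$, and the rival with gap $\Delta_j$ has *rank* $j$. A gap profile is a given sequence $0<d_1\le\dots\le d_{k-1}\le1$.

**Assumption 1.** *For all $j$, $\Delta_j\ge d_j$. For all $i,i'$, $\operatorname{Var}(X_{i,\ell}-X_{i',\ell})\le2$.*

The constant 2 fixes the unit of measurement. The constant profile $d_j\equiv\delta$ is the IZ formulation of Hong et al. (2022).

A procedure runs on $m$ processors in $R$ stages. Each processor takes at most $T\ge1$ observations in total, and $N=mT$. Within a stage, a processor may adapt to its own observations, to all data from earlier stages, and to shared auxiliary randomness. After stage $R$, an alternative $\varphi$ is selected using all the data. Thus $R=1$ means no communication before the selection.

Let $\mathrm{PCS}^*$ be the supremum, over procedures, of the worst-case PCS under Assumption 1. Following Hong et al. (2022), the RMCS has order $f$ if $\mathrm{PCS}^*\to0$ whenever $N/f\to0$, while $\liminf \mathrm{PCS}^*>0$ whenever $N/f$ stays above a suitable constant. Both $m$ and the profile may vary with $k$.

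### 2.2. Existing Parallel Procedures

The parallel tournament of Hong et al. (2022) has $R=1$ and assigns each alternative to one processor. Later work improves the assignment (Zhang and Peng 2024) or reuses samples across rounds (Huang et al. 2026), while retaining the linear rate in $k$.

Our communication model is the collaborative bandit model of Hillel et al. (2013) and Tao et al. (2019). With $H=\sum_j\Delta_j^{-2}$, their procedures use a budget of $Hm^{1/(R+1)}$ up to logarithmic factors, and their lower bounds concern specially constructed hard instances. Such bounds do not determine the budget for a given profile, and they cannot separate $k$ from $k\log k$. When no adaptation is allowed within a stage, Agarwal et al. (2017) obtained the rate $k\log^{(R)}k$ for constant gaps.

For a single processor and fixed confidence, the complexity involves an entropy of the gaps. This was conjectured by Chen and Li (2016), nearly proved by Chen et al. (2017), and settled by Aronow et al. (2026) and Yao et al. (2026). A truncated variant of that quantity is one ingredient of our formula.

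### 2.3. Lower Bound Analysis

For integers $s\ge0$ with $2^s\le k-1$, put $h_s=2^s/d_{2^s}^2$. For an integer $g\ge1$, define
$$S(g)=\min\Big\{\sum_s h_sy_s:\ \sum_s e^{-y_s}\le e^{-1}\Big\}=\sum_s h_s\log\frac{e\sum_{s'}h_{s'}}{h_s}.\tag{1}$$
All sums run over $g\le2^s\le k-1$, and $S(g)=0$ if this range is empty. The equality is Gibbs' inequality. The first form shows that $S$ is nonincreasing. For $g\le k-1$, define
$$G(g)=\max_{g\le j\le k-1}\frac{\log(ej/g)}{d_j^2}.$$
One may read $S(g)$ as the total cost of adaptively screening down to about $g$ alternatives. Similarly, $G(g)$ is the sample size per alternative that does this in one step. Our formula is
$$\Gamma=m+\min\Big\{\frac{m}{g_1}S(g_1)+\sum_{r=1}^Rg_r\,G(g_{r+1})\Big\},\tag{2}$$
where the minimum is over integers $1\le g_1\le\min(m,k)$ and $1\le g_2,\dots,g_R\le k-1$, with $g_{R+1}=1$.

For the lower bound we use independent unit-variance alternatives with random means. Drawing means independently is a device also used by Tao et al. (2019). Fix $\epsilon\in(0,1)$ and an integer $1\le\kappa<k$, and put $\theta=\epsilon/(\kappa+1)$.

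- Choose $J$ and a set $\mathcal D$ of $\kappa$ other alternatives uniformly at random.
- Give $J$ mean $0$, and give the members of $\mathcal D$ mean $-d_\kappa$.
- Give each remaining alternative mean $-d_I$, with independent copies of $I$. Here $\mathbb P(I=j)=\theta/(k-\kappa)$ for $1\le j\le k-2$, and $I=k-1$ otherwise.

Since $\theta(k-1)\le k-\kappa$, every value of $I$ has probability at least $\theta/(k-\kappa)$. Write $\mathbb P_*$ for this law, and $\mathbb P_j$ for the same law with $\mu_J$ changed to $-d_j$.

Under the mixture $\sum_j\mathbb P(I=j)\mathbb P_j$, and given $\mathcal D$, the index $J$ is uniform on $k-\kappa$ values and independent of the data. Hence, if $w_1,\dots,w_k\ge0$ are computed by the procedure and $\sum_iw_i\le W$, then
$$\sum_{j=1}^{k-1}\mathbb E_j[w_J]\le W/\theta.\tag{3}$$

We need three lemmas. The first is a classical maximal inequality.

**Lemma 1.** *If $\xi_1,\dots,\xi_n\ge0$ are exchangeable and $z>0$, then $\mathbb P(\xi_1+\dots+\xi_j>zj\text{ for some }j)\le\mathbb E\xi_1/z$.*

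The second limits how often one processor can find the best alternative.

**Lemma 2.** *Suppose a sequential rule takes at most $t$ observations and then names at most one alternative. For every $g$ with $S(g)>0$,*
$$\mathbb P_*(\text{it names }J)\le\frac{20000}{\theta}\max\Big\{\frac1g,\frac{t}{S(g)}\Big\}.$$

The third limits what pooling can add. Let $\nu_r$ count the requests for $J$ in the first $r$ stages, and set
$$K(n)=\sum_{j=1}^{k-1}\frac{\exp\big(-nd_j^2/2-d_j\sqrt{2n\log(1/\epsilon)}\big)}{2+Td_j^2}.$$
Because $d\sqrt{2n\log(1/\epsilon)}\le nd^2/2+\log(1/\epsilon)$, for $n\ge T$ and every $j$ we have
$$K(n)\ge\frac\epsilon2\,j\,e^{-2nd_j^2}.\tag{4}$$

**Lemma 3.** *The following hold for every procedure and every $n>0$.*

*(i) For $r<R$, $\ \mathbb P_*\big(\nu_r\le n,\ \nu_{r+1}-\nu_r>N/(\epsilon\theta K(n))\big)\le2\epsilon$.*

*(ii) $\mathbb P_*(\nu_R\le n,\ \varphi=J)\le\epsilon+1/(\theta K(n))$.*

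*(iii) There is $c_0=c_0(\epsilon,\kappa)>0$ such that, if $T\le n\le c_0(d_1/d_\kappa)^2G(1)$, the probability in (ii) is at most $1/(\kappa+1)+2\epsilon$.*

**Theorem 1.** *For all integers $R,\kappa\ge1$ and all $\alpha>0$ there is $c>0$ with the following property. For every $k>\kappa$, every $m$ and every profile,*
$$N\le c\,(d_1/d_\kappa)^2\,\Gamma\quad\Longrightarrow\quad \mathrm{PCS}^*\le\frac1{\kappa+1}+\alpha.$$

*Proof.* Assume $\alpha<1$ and take $\epsilon=\alpha/(2R+3)$.

We first check that the random means usually satisfy Assumption 1. Apply Lemma 1 to the numbers of copies of $I$ equal to $1,\dots,k-2$. With probability at least $1-\epsilon$, for every $j\le k-2$, at most $j/(\kappa+1)$ copies are $\le j$. After adding the $\kappa$ members of $\mathcal D$, which have index $\kappa$, at most $j$ rivals have index $\le j$. Assumption 1 then holds. So it suffices to show
$$\mathbb P_*(\varphi=J)\le\frac1{\kappa+1}+(2R+2)\epsilon.\tag{5}$$

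Take $c\le1/2$, so that $m\le N\le\Gamma/2$. Put $B=\Gamma/(2R+4)$. For every admissible choice in (2), one of the $R+1$ terms in braces exceeds $B$. Put $\eta=N/B\le(2R+4)c(d_1/d_\kappa)^2$. Below, $C$ and $C_r$ depend only on $\epsilon,\kappa,R$, and $c$ is chosen last.

*Case 1: $S(m)\le B$.* Let $g_1$ be the least $g$ with $mS(g)/g\le B$, so $g_1\le\min(m,k)$. For $r<R$, let $g_{r+1}$ be the least $g\le\min(g_r,k-1)$ with $g_rG(g)\le B$. If there is none, let $g_{r+1}=g_r$. Then
$$g_RG(1)>B.\tag{6}$$
Indeed, if no $g$ qualifies at some step, then $g=1$ fails there and the sequence is constant afterwards. Otherwise the sequence is admissible and its first $R$ terms in (2) are at most $B$.

We claim that there are constants $C_r\ge1$ such that $n_r=C_rN/g_r$ satisfies $\mathbb P_*(\nu_r>n_r)\le2r\epsilon$. Note that $n_r\ge T$, and that the claim is trivial when $g_r=1$.

For $r=1$, take $g=g_1-1$. Minimality gives $T/S(g)<\eta/g\le1/g$. Each first-stage request is made by a sequential rule with at most $T$ observations. Lemma 2 therefore gives $\mathbb E_*\nu_1\le CN/g_1$, and Markov's inequality proves the claim.

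For the inductive step, take $g=g_{r+1}-1$, so that $g_rG(g)>B$. For small $c$,
$$2n_r=2C_r\eta B/g_r\le G(g).$$
Using the index that attains $G(g)$ in (4) gives $K(n_r)\ge\epsilon g/(2e)$. Lemma 3(i) and $g_{r+1}\le g_r$ now give the claim with $C_{r+1}=C_r+4e/(\epsilon^2\theta)$.

By (6), $n_R\le C_R\eta\,G(1)$. For small $c$, Lemma 3(iii) applies and yields (5).

*Case 2: $S(m)>B$.* Then $S(1)>B$. Let $g_0=\lceil20000/(\theta\epsilon)\rceil$. In (1), double the minimizers for $S(g_0)$ and take $y_s=2+\log g_0$ for $2^s<g_0$. This choice is feasible for $S(1)$, so
$$S(1)\le2S(g_0)+C/d_1^2\le2S(g_0)+CG(1).$$
If $S(g_0)\ge B/4$, regard the whole procedure as one sequential rule with $N$ observations. For small $c$, Lemma 2 gives $\mathbb P_*(\varphi=J)\le\epsilon$. Otherwise $N\le2C\eta\,G(1)$, and Lemma 3(iii) with $n=N$ gives (5). $\square$

Call a procedure *divide-and-conquer* if no alternative is simulated by more than one processor. Then $\nu_R\le T$. Lemma 3(iii) with $n=T$, together with the first step of the proof above, gives the following.

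**Proposition 1.** *For all $\kappa\ge1$ and $\alpha>0$ there is $c>0$ such that, if $k>\kappa$ and $N\le c(d_1/d_\kappa)^2\,mG(1)$, every divide-and-conquer procedure has worst-case PCS at most $1/(\kappa+1)+\alpha$.*

## 3. The Replicated-Halving Procedure

To avoid the barrier in Proposition 1, several processors must find the best alternative independently and pool their observations of it. This section builds such a procedure and evaluates its budget.

The idea of screening overlapping subsets, resampling the winners and voting is due to Hillel et al. (2013). For screening we use halving (Even-Dar et al. 2002, Karnin et al. 2013), with error probabilities weighted as in the gap-entropy literature. Later stages sample the survivors equally, as in Agarwal et al. (2017) and Tao et al. (2019).

### 3.1. The Procedure

**Procedure $\mathcal{RH}$**

**Step 1. (Initialization):** Choose an integer $A\ge2$, minimizers $g_1,\dots,g_R$ in (2), and minimizers $y_s$ for $S(g_1)$. Set
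$$s_0=\lceil\log_2g_1\rceil,\quad \bar s=\lfloor\log_2(k-1)\rfloor,\quad b_s=\lceil4Ay_s/d_{2^s}^2\rceil,\quad n_r=\lceil4AG(g_{r+1})\rceil.$$
Split the alternatives uniformly at random into $Ag_1$ groups whose sizes differ by at most one. Form $g_1$ teams of $L=\lfloor m/g_1\rfloor$ processors, and give each team $A$ groups. Reserve $L$ disjoint blocks of $\lceil2n_1/L\rceil$ replications, common to all teams.

**Step 2. (Screening):** Each processor treats every nonempty group of its team as follows. For $s=\bar s,\bar s-1,\dots,s_0$, it simulates the survivors on $b_s$ fresh common replications and keeps the $2^{s-s_0}$ with the largest sample means, or all of them if there are fewer. The $v$-th processor of the team then simulates its winner on block $v$.

**Step 3. (Pooling):** Nominate each alternative that won on at least $3L/4$ processors. Every two nominees play a match, decided by their sample means over the blocks on which both were simulated. Ties are broken arbitrarily. Let $\mathcal I_2$ contain the nominees with at most $2g_2-2$ losses.

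**Step 4. (Later Stages):** For $r=2,\dots,R$, simulate $\mathcal I_r$ on $n_r$ fresh common replications, spread evenly over the processors. Play all matches, and let $\mathcal I_{r+1}$ contain the alternatives with at most $2g_{r+1}-2$ losses.

**Step 5. (Selection):** Select the member of $\mathcal I_{R+1}$, or any alternative if this set is empty.

### 3.2. Analysis on the RMCS

**Theorem 2.** *Under Assumption 1, if $N\ge(20A^2+R)\Gamma$, then $\mathcal{RH}$ respects the budget and*
$$\mathrm{PCS}\ge1-4/A-(16+2R)e^{-A}.$$

*Proof.* We first count observations. Since $Ag_1\ge2^{s_0}$ and $g_1\le k\le2^{\bar s+1}$, each group has at most $2^{\bar s+1-s_0}$ members. Round $s$ therefore starts with at most $2^{s-s_0+1}$ survivors, and screening ends with one.

In a complete set of matches, at most $2z+1$ players have $z$ or fewer losses, so $|\mathcal I_r|\le4g_r-3$. As $d_j\le1$ and $y_s\ge1$, we have $b_s\le5Ay_s/d_{2^s}^2$ and $n_r\le5AG(g_{r+1})$. Also $L\ge m/(2g_1)$. Hence one processor uses at most
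$$\frac{10A^2S(g_1)}{g_1}+A\Big(1+\frac{4g_1n_1}m\Big)+\sum_{r=2}^R\Big(1+\frac{4g_rn_r}m\Big)\le\frac{(20A^2+R)\Gamma}{m}$$
observations.

We next bound the error. On $n$ fresh common replications, the rival of rank $j$ ties or beats $J$ with probability at most $e^{-nd_j^2/4}$.

Each rival shares the group of $J$ with probability at most $1/(Ag_1)$, and these indicators are exchangeable. By Lemma 1, with probability at least $1-4/A$, the group contains at most $j/(4g_1)$ rivals of rank $\le j$, for every $j$. Fix such a partition. The group then has fewer than $2^{s-s_0-1}$ rivals of rank below $2^s$.

For $J$ to be dropped in round $s$, more than $2^{s-s_0-1}$ rivals of rank at least $2^s$ must tie or beat it. By Markov's inequality this has probability at most $4e^{-Ay_s}$. Summing over $s$, a given processor loses $J$ with probability at most $4e^{-A}$. By Markov's inequality again, $J$ fails to be nominated with probability at most $16e^{-A}$.

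Two nominees share at least $L/2$ blocks, and the blocks are independent of the screening. Thus every match in stage $r$ uses at least $n_r$ fresh common replications. Write $g=g_{r+1}$. The expected number of losses of $J$ to rivals of rank at least $g$ is at most
$$\sum_{j\ge g}\Big(\frac{g}{ej}\Big)^A\le2ge^{-A}.$$
With probability at least $1-2e^{-A}$ there are at most $g-1$ such losses, and so at most $2g-2$ losses in all. A union bound over the stages finishes the proof. $\square$

Taking $\kappa=1$ in Theorem 1, and then $\kappa$ arbitrarily large, gives the characterization.

**Corollary 1.** *Fix $R$ and $p\in(1/2,1)$. For all $k\ge2$, all $m$ and all profiles, the least budget with $\mathrm{PCS}^*\ge p$ lies between two multiples of $\Gamma$ that depend only on $R$ and $p$. If $d_\kappa/d_1$ stays bounded as $k\to\infty$ for each fixed $\kappa$, the RMCS has order $\Gamma$.*

We now evaluate $\Gamma$. From here on, let $\lambda=\log^{(R)}k$, with $k$ large enough that $\lambda\ge1$. The symbol $\asymp$ denotes equality up to constant factors.

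**Proposition 2.** *If $d_j\equiv\delta\le1$, then, with constants depending only on $R$,*
$$\Gamma\asymp m+\delta^{-2}\min\{k\lambda,\ k+\sqrt{mk\lambda}\}.$$
*In particular, for fixed $\delta$ the RMCS has order $k+m+\sqrt{mk\lambda}$.*

**Remark 1.** For a constant profile the minimizers in (2) do not depend on $\delta$. One can run $\mathcal{RH}$ with the smallest $\delta$ that the budget permits, so attaining this RMCS does not require knowing $\delta$.

**Proposition 3.** *Let $d_j^2=(j/k)^a$, $m\le k$ and $\beta=1+a+\dots+a^{R-1}$. With constants depending only on $a$ and $R$,*
$$\Gamma\asymp\begin{cases}k\big[1+(m/k^{1-a^R})^{1/(1+\beta)}\big],&0<a<1,\\[2pt] k^a\,m^{1/(1+a\beta)},&a>1.\end{cases}$$

For $a<1$, a linear budget thus supports order $k^{1-a^R}$ processors and no more. For $a>1$, Proposition 1 shows that divide-and-conquer needs $T$ of order $k^a$, which is the running time of a single processor. In contrast, $\mathcal{RH}$ achieves a speedup of order $m^{a/(1+a)}$ already with $R=1$.

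## 4. The Leading Constant Under an Indifference Zone

In this section the alternatives are independent with unit variance, $\delta\in(0,1]$ is fixed and known, and $\Delta_1\ge\delta$. A *slippage configuration* is one in which all gaps equal $\delta$.

Let $q(z)$ be the probability that a random walk with $N(z/2,1)$ steps is positive at all times $n\ge1$. We use the following standard facts (Feller 1971, Chapter XII; Siegmund 1985). For $z>0$,
$$q(z)=\exp\Big(-\sum_{n\ge1}n^{-1}\Phi(-z\sqrt n/2)\Big),$$
where $\Phi$ is the standard normal distribution function. The function $q$ is positive, continuous and increasing, and $q(z)\sim z/\sqrt2$ as $z\to0$. A walk with $N(-z/2,1)$ steps first becomes nonpositive after $1/q(z)$ steps on average.

Write $q=q(\delta)$. The next lemma sharpens Lemma 2. It follows from the optimal-search theorem of Castañón (1995), and we include the interchange argument for completeness.

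**Lemma 4.** *In a slippage configuration with $J$ uniform, a sequential rule with at most $t$ observations names $J$ with probability at most $\psi_t/k$. Here $\psi_t$ depends only on $t$ and $\delta$, and $\psi_t\sim q^2t$ as $t\to\infty$.*

When the two mean levels are known, the natural search abandons an alternative as soon as its log-likelihood ratio is nonpositive (see also Lai et al. 2011). With unknown means, an alternative that stands out locally may still be a rival, and committing to it wastes the processor. However, if a rival stands $\delta$ above the crowd, the best alternative stands $2\delta$ above it and is easier to find. A short compulsory search period exploits this.

**Procedure $\mathcal{SC}$ [Search and Commit]**

**Step 1. (Initialization):** Choose $t_0\in[0,1)$, $p\in(0,1]$ and $\eta\in(0,1)$. Set $u=\lceil T^{1/10}\rceil$ and $\zeta=u^{-1/3}$. Let $\lambda_1=\lambda$ and $\lambda_{r+1}=e^{\lambda_r}$, so that $\lambda_{R+1}=k$. Put
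$$n_r=\lceil2(1+\eta)\lambda_r/\delta^2\rceil,\qquad k_{r+1}=\lceil k\lambda_{r+1}^{-1-\eta/4}\rceil.$$
Draw one uniformly random set $\mathcal A$ of $k'=\lfloor pk\rfloor$ alternatives. Each processor independently performs Steps 2–4 with $T-R+1$ fresh observations. It draws alternatives uniformly from $\mathcal A$ with replacement.

**Step 2. (Pilot):** Draw $\lceil\sqrt T\rceil$ alternatives and observe each $u$ times. Let $\hat\mu$ be the largest sample mean.

**Step 3. (Search):** Make successive *visits*. In a visit, draw an alternative and observe it until a partial sum of $X-\hat\mu-\delta/2$ is nonpositive. If the first $u$ partial sums are all positive, end the visit with $u$ further observations, whose mean is its *score*.

**Step 4. (Commitment):** Stop after the first visit at whose end at least $t_0T$ observations have been used and some score is at least $\hat\mu+\delta-2\zeta$. Commit all remaining observations to the alternative with the highest score.

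**Step 5. (Selection):** Among alternatives with at least $n_1$ committed observations over all processors, keep the $k_2$ with the largest means of the first $n_1$ of these. For $r=2,\dots,R$, observe each survivor $n_r$ more times and keep the $k_{r+1}$ with the largest new means. Select the last survivor, or any alternative if there is none.

**Theorem 3.** *In the setting of this section, let $k\to\infty$ with $R$ fixed, $m\lambda/k\to\infty$, $m/(k\lambda)\to0$, and*
$$\frac{q^2\delta^2N^2}{4mk\lambda}\to x\in(0,\infty).$$

*(1) The optimal worst-case PCS over slippage configurations converges to $\min\{1,x\}$, whether or not the two mean levels are known.*

*(2) Every limit point of the optimal worst-case PCS over all configurations with $\Delta_1\ge\delta$ lies between $\min\{1,\gamma x\}$ and $\min\{1,x\}$, where*
$$\gamma=\max_{0\le t\le1}\min\Big\{1-t^2,\ \frac{2q(3\delta)}{q(\delta)}\,t(1-t)\Big\}.$$
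*Moreover, $\gamma\ge1/2$, and $\gamma\to24/25$ as $\delta\to0$.*

In the slippage configuration, the limiting PCS therefore grows quadratically in the budget and reaches one at
$$N\sim\frac{2}{q(\delta)\,\delta}\sqrt{mk\log^{(R)}k}.$$
Over the whole IZ class, this critical budget is larger by a factor of at most $\gamma^{-1/2}\le\sqrt2$. As $\delta\to0$, the factor $\gamma^{-1/2}$ tends to $\sqrt{25/24}<1.021$.

## 5. Concluding Remarks

For a fixed number of stages, formula (2) gives the minimax budget, up to constants, for every profile and every number of processors. Divide-and-conquer corresponds to $g_1=m$. When a much smaller $g_1$ is optimal, several processors should deliberately screen the same alternatives.

Our constants depend on $R$, the procedure $\mathcal{RH}$ needs the profile in general, and we have not treated good selection. We also leave open the exact constant in Theorem 3(2). The procedures were designed for the proofs and have not been tested numerically.

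## References

Agarwal A, Agarwal S, Assadi S, Khanna S (2017) Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*, 39–75.

Aronow PM, Kallus N, Lopatto P (2026) A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Castañón DA (1995) Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics* 25(7):1130–1138.

Chen L, Li J (2016) Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *Conference on Learning Theory*.

Chen L, Li J, Qiao M (2017) Towards instance optimal bounds for best arm identification. *Conference on Learning Theory*.

Even-Dar E, Mannor S, Mansour Y (2002) PAC bounds for multi-armed bandit and Markov decision processes. *Conference on Computational Learning Theory*, 255–270.

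Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition (Wiley).

Hillel E, Karnin Z, Koren T, Lempel R, Somekh O (2013) Distributed exploration in multi-armed bandits. arXiv:1311.0800.

Hong LJ, Jiang G, Zhong Y (2022) Solving large-scale fixed-budget ranking and selection problems. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.1221. We follow the September 2021 preprint.

Huang S, Zhong Y, Jiang G (2026) Reusing samples for the knockout-tournament-type ranking and selection procedures. arXiv:2612.38991.

Karnin Z, Koren T, Somekh O (2013) Almost optimal exploration in multi-armed bandits. *International Conference on Machine Learning*.

Lai L, Poor HV, Xin Y, Georgiadis G (2011) Quickest search over multiple sequences. *IEEE Transactions on Information Theory* 57(8):5375–5386.

Siegmund D (1985) *Sequential Analysis: Tests and Confidence Intervals* (Springer).

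Tao C, Zhang Q, Zhou Y (2019) Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. arXiv:1904.03293.

Yao J, Zhao J, Zhou X (2026) Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

Zhang Z, Peng Y (2024) Sample-efficient "clustering and conquer" for parallel large-scale ranking and selection. arXiv:2402.02196.

## Appendix A: Proof of Lemmas

We use two facts about unit-variance normal observations whose means differ by $d$. With $n$ observations, the total variation distance is at most $0.4\,d\sqrt n$. With an adaptively chosen bounded number of observations, the Kullback–Leibler divergence is $d^2/2$ times the expected number under the first law.

### A.1. Proof of Lemma 1

By exchangeability, the averages $(\xi_1+\dots+\xi_j)/j$ form a reverse martingale with mean $\mathbb E\xi_1$. Apply Doob's maximal inequality. $\square$

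### A.2. Proof of Lemma 2

We reduce to a test on a single stream and charge each gap scale to a window of stopping times, in the spirit of Chen et al. (2017). Let $p>0$ be the probability of naming $J$. We may assume $g\ge120/(p\theta)$, since otherwise the bound holds.

Given an i.i.d. unit-variance normal stream, simulate the whole experiment $\lceil2/p\rceil\le3/p$ times independently, taking the observations of $J$ from the stream. *Accept* if some run names $J$. Let $\tau$ count the stream observations used.

Write $Q_0$ and $Q_j$ for the laws when the stream has mean $0$ and $-d_j$. Then $Q_0(\text{reject})\le e^{-2}<0.14$. By (3),
$$\sum_jQ_j(\text{accept})\le\frac3{p\theta},\qquad\sum_j\mathbb E_{Q_j}\tau\le\frac{3t}{p\theta}.$$

Fix $s$ with $g\le2^s\le k-1$. At most $30/(p\theta)\le2^{s-2}$ indices have acceptance probability above $0.1$. So at least $2^{s-2}$ indices in $(2^{s-1},2^s]$ do not. Among these, choose $j$ with the least value $b_s$ of $\mathbb E_{Q_j}\tau$. Then
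$$\sum_s2^sb_s\le12t/(p\theta).\tag{7}$$

Put $x_s=b_sd_j^2$ and $E_s=\{1/(16d_j^2)<\tau\le10b_s\}$. Under $Q_j$:

- rejection has probability at least $0.9$;
- rejection with $\tau\le1/(16d_j^2)$ has probability at most $0.14+0.1$, by total variation;
- $\tau>10b_s$ has probability at most $0.1$.

Thus $Q_j(E_s)\ge1/2$, and in particular $x_s>1/160$. Data processing gives $x_s/2\ge\frac12\log(1/Q_0(E_s))-\log2$, so $Q_0(E_s)\ge e^{-x_s}/4$.

For $v\in\mathbb Z$, let $\pi_v=Q_0(2^{v-1}<\tau\le2^v)$. The window defining $E_s$ meets at most $\log_2(320x_s)+1\le10e^{x_s}$ of these intervals. Hence some $v(s)$ satisfies
$$\pi_{v(s)}\ge e^{-2x_s}/40,\qquad 1/(16d_j^2)<2^{v(s)}<20b_s.$$
Since $d_j\le d_{2^s}$, we also have
$$h_sx_s\le2^sb_s,\qquad h_s\le160\cdot2^sb_s,\qquad h_s\le16\cdot2^{s+v(s)}.$$

Let $s^+$ be the largest $s'$ with $v(s')=v(s)$, and set $y_s=\log(1/\pi_{v(s)})+2+s^+-s$. Since $\sum_v\pi_v\le1$,
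$$\sum_se^{-y_s}\le e^{-2}/(1-e^{-1})\le e^{-1},$$
so this choice is feasible in (1). Also $y_s\le2x_s+6+s^+-s$. Within a class sharing one value $v$,
$$\sum h_s(s^+-s)\le32\cdot2^{v+s^+}\le640\cdot2^{s^+}b_{s^+}.$$
Therefore $S(g)\le(2+960+640)\sum_s2^sb_s$. By (7), $S(g)\le20000\,t/(p\theta)$. $\square$

### A.3. Proof of Lemma 3

Let $\mathcal F_r$ contain $J$, the rivals' means, all auxiliary randomness, and the data of the first $r$ stages. Order the requests by stage and then by processor. The distinct observations of $J$, in order of first appearance, are i.i.d.

Let $\Sigma_r$ be their sum through stage $r$, and put
$$E=\{\nu_r\le n,\ \Sigma_r\le\sqrt{2n\log(1/\epsilon)}\}.$$
The Gaussian maximal inequality gives $\mathbb P_*(\nu_r\le n,\ E^c)\le\epsilon$. On $E$, the likelihood ratio of $\mathbb P_*$ to $\mathbb P_j$ on $\mathcal F_r$ is at most
$$\Lambda_j=\exp\big(nd_j^2/2+d_j\sqrt{2n\log(1/\epsilon)}\big).$$

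(i) For any laws $P,Q$ and any event $F$, the Hellinger bound $(\sqrt{P(F)}-\sqrt{Q(F)})^2\le\mathrm{KL}(Q\|P)$ gives $P(F)\le2Q(F)+2\,\mathrm{KL}(Q\|P)$.

Condition on $\mathcal F_r$, and let $D'$ count one processor's requests for $J$ in stage $r+1$. The divergence of $\mathbb P_j$ from $\mathbb P_*$ for that processor's view is at most $d_j^2\,\mathbb E_j[D'\mid\mathcal F_r]/2$. Applying the bound to each of its at most $T$ requests gives
$$\mathbb E_*[D'\mid\mathcal F_r]\le(2+Td_j^2)\,\mathbb E_j[D'\mid\mathcal F_r].$$
Sum over processors and change measure on $E$. With $D=\nu_{r+1}-\nu_r$, we obtain
$$\mathbb E_*[D\mathbf 1_E]\le(2+Td_j^2)\Lambda_j\,\mathbb E_jD.$$
Dividing, summing over $j$ and using (3) gives $K(n)\,\mathbb E_*[D\mathbf 1_E]\le N/\theta$. Markov's inequality proves (i).

(ii) With $r=R$, we have $\mathbb P_*(\varphi=J,E)\le\Lambda_j\mathbb P_j(\varphi=J)$. Divide by $\Lambda_j$, sum over $j$, and use (3) and $K(n)\le\sum_j\Lambda_j^{-1}$.

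(iii) Choose $j_0$ with $(\epsilon/2)\sqrt{j_0/e}\ge1/(\epsilon\theta)$, and let $c_0=\min\{1/4,\ \epsilon^2/\log(ej_0)\}$. Let $j$ attain $G(1)$.

If $j\ge j_0$, then $2nd_j^2\le\frac12\log(ej)$. So (4) gives $K(n)\ge1/(\epsilon\theta)$, and (ii) applies.

If $j<j_0$, then $nd_\kappa^2\le\epsilon^2$. The event $\{\nu_R\le n,\varphi=J\}$ involves at most $n$ observations of $J$, so its probabilities under $\mathbb P_*$ and $\mathbb P_\kappa$ differ by at most $\epsilon$. Under $\mathbb P_\kappa$, the alternative $J$ is exchangeable with the members of $\mathcal D$, so $\mathbb P_\kappa(\varphi=J)\le1/(\kappa+1)$. $\square$

### A.4. Proof of Lemma 4

Shift the rivals' means to $0$, and let $\mathbb E_0$ refer to the law in which all means are $0$. The likelihood ratio $L_i$ for "$i$ is best" starts at $1$. Each observation $Y$ of $i$ multiplies it by $Z=e^{\delta Y-\delta^2/2}$. The probability of naming $J$ is at most $k^{-1}\mathbb E_0\max_iL_i$. Adding alternatives or observations cannot decrease $\mathbb E_0\max_iL_i$. So consider maximizing this expectation with exactly $t$ observations and more than $t+1$ alternatives.

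We claim that, from any state $L_1\ge L_2\ge\cdots$, observing either 1 or 2 is optimal. With one step left, this follows from
$$\mathbb E_0\max(L_1Z,L_2)=\mathbb E_0\max(L_1,L_2Z)\ge\mathbb E_0\max(L_1,L_iZ),\qquad i\ge2.$$
The equality uses the Gaussian symmetry $\mathbb E_0f(Z)=\mathbb E_0[Zf(1/Z)]$.

With more steps left, suppose $i\ne1$ is observed first. Alternative 1 remains among the two largest, so by induction it is optimal to observe it next. The two observations commute, so starting with 1 is at least as good as starting with $i$. Likewise, after 1 is observed, alternative 2 is among the two largest, so starting with 2 is at least as good as starting with 1. This proves the claim.

Always observing a largest coordinate makes $\log\max_iL_i$ follow the recursion $W\mapsto(W+\log Z)^+$. The optimal value is therefore $\psi_t=\mathbb E_0\exp(\max_{0\le n\le t}U_n)$, where $U$ is the random walk with steps $\log Z$.

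Let $q_n$ be the probability that a walk with $N(\delta/2,1)$ steps is positive at times $1,\dots,n$, with $q_0=1$. Split according to the time $n$ of the maximum. Exponential tilting and time reversal give the factor $q_n$ before that time. Reflection gives the factor $q_{t-n}$ after it. Thus $\psi_t=\sum_{n=0}^tq_nq_{t-n}$. Since $q_n\downarrow q>0$, we get $\psi_t\sim q^2t$. $\square$

## Appendix B: Proof of Propositions

In both proofs, $\bar s=\lfloor\log_2(k-1)\rfloor$, so $2^{\bar s}\ge k/2$. The sequence $h_s$ is geometric with ratio different from one, so $S(g)$ is comparable to the largest $h_s$ in its range.

### B.1. Proof of Proposition 2

Here $S(g)\asymp k/\delta^2$ for $g\le2^{\bar s}$, and $S(g)=0$ otherwise. Let $F(g_1)$ be the minimum of $\sum_rg_r\log(e(k-1)/g_{r+1})$ over $g_2,\dots,g_R$. We show that
$$g_1\lambda/2\le F(g_1)\le3Rk+g_1\lambda.\tag{8}$$
Use $\lambda_1=\lambda$ and $\lambda_{r+1}=e^{\lambda_r}$.

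For the upper bound, take $g_r=\lceil g_1/\lambda_r\rceil$ for $r\ge2$. Term $r$ is at most $g_1\log(ek/g_1)+g_r\lambda_r\le k+g_r\lambda_r$. For $r\ge2$ we have $g_r\lambda_r\le2k$.

For the lower bound, suppose $F(g_1)<g_1\lambda/2$, and put $z_r=e(k-1)/g_r$ at a minimizer. Then $\log z_2\le\lambda_1/2$, and $\log z_{r+1}\le\lambda z_r/2$ for $r\ge2$. Since $ye^{y/2}\le e^y$, induction gives $\log z_{r+1}\le\lambda_r/2$. At $r=R$ this says $\log(e(k-1))\le\frac12\log k$, which is false. This proves (8).

If $g_1\le2^{\bar s}$, the expression minimized in (2) is at least a constant times
$$\delta^{-2}(mk/g_1+g_1\lambda)\ge\delta^{-2}\max\{k,\sqrt{mk\lambda}\}.$$
Otherwise it is at least $\delta^{-2}k\lambda/4$. For the matching upper bound, take $g_1=\min\{m,\lceil\sqrt{mk/\lambda}\rceil\}$ if $m<k\lambda$, and $g_1=k$ otherwise. The statement on the RMCS follows from Corollary 1. $\square$

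### B.2. Proof of Proposition 3

Here $G(g)\asymp(k/g)^a$. Since $\prod_r(g_r/g_{r+1}^a)^{a^{r-1}}=g_1$, some ratio $g_r/g_{r+1}^a$ is at least $g_1^{1/\beta}$. All the ratios have this order when $g_r=\lfloor g_1^{(1+a+\dots+a^{R-r})/\beta}\rfloor$. So the sum in (2), minimized for given $g_1$, has order $k^ag_1^{1/\beta}$.

For $g\le2^{\bar s}$, we have $S(g)\asymp k$ if $a<1$, and $S(g)\asymp k^ag^{1-a}$ if $a>1$. We may use these expressions for $g_1>2^{\bar s}$ too. Doing so adds only $O(k)$ to (2), while $g_1G(g_2)\ge k/2$ in that range.

It remains to minimize over $1\le g\le m$ the quantity $mk/g+k^ag^{1/\beta}$ if $a<1$, or $k^a(mg^{-a}+g^{1/\beta})$ if $a>1$. Up to constants, the minimizers are $\min\{m,(mk^{1-a})^{\beta/(1+\beta)}\}$ and $m^{\beta/(1+a\beta)}$, respectively. Substitution gives the stated orders. $\square$

## Appendix C: Proof of Theorem 3

The hypotheses imply $T\to\infty$, $T=o(\lambda)$ and $N=o(k\lambda)$.

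**Upper bound on the PCS.** For $d_j\equiv\delta$ and $\kappa=1$, the law $\mathbb P_*$ is a slippage configuration with known levels and uniform $J$. By Lemma 4,
$$\mathbb E_*\nu_1\le\frac mk\sum_{t<T}\psi_t=(x+o(1))\frac{2\lambda}{\delta^2}.$$
Fix $\eta,\epsilon\in(0,1)$ and put $n'_r=2(1-\eta)\lambda_r/\delta^2$. Markov's inequality gives $\mathbb P_*(\nu_1>n_1')\le x/(1-\eta)+o(1)$.

From its definition, $K(n'_r)=k\lambda_{r+1}^{-(1-\eta)+o(1)}$. For $r<R$ and large $k$, it follows that
$$N/(\epsilon\theta K(n'_r))\le\lambda_{r+1}^{1-\eta+o(1)}\le n'_{r+1}-n'_r.$$
Also $K(n'_R)=k^{\eta+o(1)}\to\infty$. Lemma 3(i) and (ii) now give
$$\mathbb P_*(\varphi=J)\le x/(1-\eta)+2R\epsilon+o(1).$$
Letting $\eta,\epsilon\to0$ proves the upper bounds in both parts.

**One processor of $\mathcal{SC}$.** Condition on $\mathcal A$, with $J\in\mathcal A$. Let $W$ be the number of observations that a given processor commits to $J$. All error terms below are uniform over configurations and over $\mathcal A$.

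With probability $1-o(1)$, the pilot has three properties:

- it does not draw $J$;
- all its sample means are within $\zeta$ of the truth;
- at most a fraction $T^{-1/4}$ of the rivals in $\mathcal A$ have means above its largest true mean.

The last property fails with probability at most $(1-T^{-1/4})^{\sqrt T}$. Condition on such a pilot. Then $\mu_J\ge\hat\mu+\delta-\zeta$, and all but a fraction $T^{-1/4}$ of the rivals have means at most $\hat\mu+\zeta$. A visit has length at most $2u$. A visit to a random rival has mean length at most
$$\frac1{q(\delta-2\zeta)}+ue^{-u(\delta/2-\zeta)^2/2}+2uT^{-1/4}=\frac1q+o(1).$$

Generate $T$ visits in advance. Let $D_v$ be the event that visit $v$, and no other, draws $J$. These events are disjoint, and each has probability $(1-o(1))/k'$. Given $D_v$, with probability $1-o(1)$ uniformly in $v$, all scores are within $\zeta$ of the truth and visit $v$ ends by time $v/q+o(T)$. The timing statement follows from Chebyshev's inequality, since the pilot has length $o(T)$ and the total visit length has variance at most $4u^2T=o(T^2)$.

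On this event, if $J$ receives a score, that score meets the threshold in Step 4 and exceeds every rival's score. There are two cases, determined by the pilot.

*Case A: $\mu_J<\hat\mu+2\delta-3\zeta$.* No rival's score meets the threshold. The visit to $J$ yields a score with probability at least $q(\delta-2\zeta)=q-o(1)$. The processor then commits to $J$ by time $\max\{v/q,t_0T\}+o(T)$, if its budget lasts. Hence
$$\mathbb EW\ge\frac{q}{k'}\sum_{v\le T}\big(T-\max\{v/q,t_0T\}\big)^+-o\Big(\frac{T^2}{k'}\Big)=\frac{q^2T^2}{2k'}\big(1-t_0^2-o(1)\big).$$

*Case B: $\mu_J\ge\hat\mu+2\delta-3\zeta$.* The visit to $J$ yields a score with probability at least $q(3\delta-6\zeta)$. If $v\le qt_0T-o(T)$, it ends before any commitment is allowed, and the processor commits to $J$ by time $t_0T+o(T)$. Hence
$$\mathbb EW\ge\frac{q\,q(3\delta)\,T^2}{k'}\big(t_0(1-t_0)-o(1)\big).$$

In a slippage configuration, $\mu_J\le\hat\mu+\delta+\zeta$, so only Case A occurs for large $T$. For part (1), take $t_0=0$ and $\gamma'=1$. For part (2), take $t_0$ attaining $\gamma$, and $\gamma'=\gamma$. In both parts, averaging over the pilot gives
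$$\mathbb EW\ge(\gamma'-o(1))\frac{q^2T^2}{2k'}.$$

**Pooling.** Take $p=\min\{1,\gamma'x/(1+2\eta)\}$. The total commitment to $J$ has mean $M\ge(1+2\eta-o(1))\,2\lambda/\delta^2$. It is a sum of independent variables in $[0,T]$, so its variance is at most $TM=o(M^2)$. It is therefore at least $n_1$ with probability $1-o(1)$.

Given the commitments, the committed observations are fresh and independent. Fix $\omega\in(0,\delta)$ with $(1+\eta)(\delta-\omega)^2\ge(1+\eta/2)\delta^2$. In stage $r$, the sample mean of $J$ exceeds $\mu_J-\omega$ with probability $1-o(1)$. The expected number of rivals above that level is at most
$$ke^{-n_r(\delta-\omega)^2/2}\le k\lambda_{r+1}^{-1-\eta/2}=o(k_{r+1}).$$
So $J$ survives every stage with probability $1-o(1)$, and $k_{R+1}=1$.

For $2\le r\le R$,
$$k_rn_r=O(ke^{-\eta\lambda/4}+\log k)=o(m).$$
Each later stage thus needs at most one observation per processor, and the budget is respected.

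Since $\mathbb P(J\in\mathcal A)\to p$, the worst-case PCS is at least $p-o(1)$. Letting $\eta\to0$ proves the lower bounds.

Finally, $t=1/2$ shows that $\gamma\ge1/2$. As $\delta\to0$, we have $q(3\delta)/q(\delta)\to3$, and $\min\{1-t^2,\,6t(1-t)\}$ attains its maximum $24/25$ at $t=1/5$. $\square$
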